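# An Explicit Global Linear Rate for a Smoothing Newton Method on Robust $P_0$-LCPs, with Complexity Bounds for Banded Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for the $P_0$-matrix linear complementarity problem, based on the CHKS function. Each iteration solves one linear system and makes at most one grid search, which replaces the line search. If the solution set is nonempty and bounded, the whole sequence converges quadratically to a solution, without nonsingularity or strict complementarity. If the matrix remains $P_0$ under relative perturbations of size $\delta$ of its off-diagonal entries, the smoothing parameter is at most $2^{-\delta k/(344n^2)}$ after $k$ iterations. It bounds a relative residual from the first accepted step on. The search has polynomial cost for fixed bandwidth, and may have exponential cost for dense matrices. For integer data, a nonempty bounded solution set and fixed bandwidth, we obtain an exact solution in time polynomial in the input size and $1/\delta$, regardless of the handicap. A second search removes the robustness assumption at quasi-polynomial cost, and needs only one of the two half-bandwidths to be fixed.

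**Key words:** $P_0$-matrix linear complementarity problem, smoothing Newton method, global linear convergence, quadratic convergence, banded matrix

## 1. Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ be a $P_0$-matrix, that is, a matrix with nonnegative principal minors. The $P_0$-matrix linear complementarity problem ($P_0$-LCP) asks for $(x,y)$ such that

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad y=Mx+q. \tag{1.1}$$

Smoothing methods replace complementarity by smooth equations that depend on a parameter $\mu$, and take Newton steps while $\mu$ tends to zero [3, 5, 19]. Zhang and Zhang [22] proposed a one-step method of this kind. Their Theorem 4.1 assumes that the solution set is nonempty and bounded and that the generalized Jacobian is nonsingular at an accumulation point. It concludes that the iterates converge quadratically and that $\mu_{k+1}\le C\mu_k$ for all $k$. The constant $C<1$ is formed from the smallest step length of the run, so the theorem gives no advance bound on the work. Huang, Qi and Sun [14] also use nonsingularity for their rate in the $P_0$ case. Sun and Huang [21] obtain finite termination for the smaller class of sufficient matrices.

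Explicit bounds are known mainly in terms of the handicap $\kappa$ of a sufficient matrix. Classical interior-point bounds are linear in $\kappa$ [16]. E.-Nagy and Végh [8] replaced $\kappa$ by its best value under row scaling, and Ma, Végh and Vladu [17] reduced the dependence to a square root. Even the optimized handicap can be exponential in the input size, and it is infinite for $P_0$-matrices that are not sufficient. Sparsity gives another approach. Gärtner and Sprecher [11] solved tridiagonal and Hessenberg $P$-matrix problems in polynomial time, and left wider bands open.

In this paper we obtain a global linear rate that is known in advance and does not involve the handicap. Let $\delta\in(0,1]$. Call $M'$ a *$\delta$-perturbation* of $M$ if

$$M'_{ii}=M_{ii},\qquad |M'_{ij}-M_{ij}|\le\delta|M_{ij}|\quad(i\ne j).$$

Call $M$ *$\delta$-robust* if all its $\delta$-perturbations are $P_0$-matrices. This is a property of an interval matrix, in the spirit of [20]. It is invariant under positive row and column scalings, and every $P$-matrix has it for some $\delta>0$. Our method does not need to know $\delta$. It has the following properties.

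(i) For every $P_0$-LCP with a nonempty bounded solution set, the whole sequence converges quadratically to a solution, which may be degenerate and nonisolated.

(ii) If $M$ is $\delta$-robust, then $\mu_k\le2^{-\delta k/(344n^2)}$ for all $k$.

(iii) For integer data with a nonempty bounded solution set, $\delta$-robust problems of fixed bandwidth are solved exactly in time polynomial in the input size and $1/\delta$. With a second search, all such $P_0$ problems of fixed upper or lower bandwidth are solved exactly in quasi-polynomial time, without robustness.

The main contributions are (ii) and (iii). We know of no earlier polynomial or quasi-polynomial bounds, respectively, for the two classes in (iii). The rate in (ii) is R-linear, and the search may be exponential for dense matrices.

Several ingredients are borrowed. We use regularization [9] in the symmetric form of [13], and a boundedness argument of the kind in [12]. Combining smoothing with an active-set guess appears in [15]. Our first search uses the interval exclusion test [18] and dynamic programming on a tree decomposition [6]. Such dynamic programming gives approximation schemes polynomial in $1/\varepsilon$ [1], and counting boxes near a solution is familiar from [7]. The new step is Lemma 2.3, which shows that refining a single box per iteration gives a dependence on $\log(1/\varepsilon)$. Our second search adapts nested bisection, used for contractions in [10]. Recursion on separators was used for stochastic games in [4].

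Section 2 presents the method, and Section 3 proves global convergence. Section 4 gives the rates and the complexity bounds. Sections 5 and 6 contain examples and conclusions.

We write $\mathcal I=\{1,\dots,n\}$ and $J^c=\mathcal I\setminus J$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\log$ has base 2. The matrix $M$ has *bandwidth* $b$ if $M_{ij}=0$ for $|i-j|>b$. It has *upper bandwidth* $b$ if $M_{ij}=0$ for $j>i+b$, and lower bandwidth is defined symmetrically. We measure accuracy by

$$\rho(x,y):=\max_{i\in\mathcal I}\frac{|\min\{x_i,y_i\}|}{\max\{1,|x_i|,|y_i|\}}.$$

A pair with $y=Mx+q$ solves (1.1) exactly when $\rho(x,y)=0$.

## 2. A Smoothing Newton Method for the $P_0$-LCP

As in [22], we use the Chen–Harker–Kanzow–Smale (CHKS) function $\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}$. For $z=(x,y,\mu)$, put

$$H(z):=\begin{pmatrix}Mx+q-y\\ \Phi(z)\\ \mu\end{pmatrix},\qquad \Phi_i(z):=\phi(x_i,y_i,\mu).$$

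Let $\Lambda:=\max\{4,\ n,\ 1+2\|M\|,\ \|q\|\}$. Throughout,

$$t:=\mu^2\in(0,1/\Lambda],\qquad G:=t^{-2n}.$$

Thus $t\le1/4$, $n\le1/t$, $\|M\|\le1/(2t)$ and $\|q\|\le1/t$. Let $\mathcal D_t$ be the set of diagonal matrices with diagonal entries in $[t,1/t]$.

**LEMMA 2.1.** *Let $\emptyset\ne J\subseteq\mathcal I$ and $D\in\mathcal D_t$.*

*(a) If $M'$ is a $P_0$-matrix with $\|M'\|\le2\|M\|$, then $(M'+D)_{JJ}$ has a positive determinant. Its inverse has positive diagonal entries and norm at most $G$.*

*(b) If $M'$ is a $t^{2n+1}$-perturbation of $M$, then $(M'+D)_{JJ}$ has an inverse of norm at most $2G$.*

*Proof.* (a) Put $B=(I+D^{-1}M')_{JJ}$. Each principal minor of $B$ is 1 plus a sum of principal minors of $D^{-1}M'$, so it is at least 1. This proves the assertions about signs.

The rows of $B$ have 1-norm at most $1+2\|M\|/t\le t^{-2}$. Hence its cofactors are at most $t^{-2(n-1)}$ in absolute value, and

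$$\|B^{-1}D_{JJ}^{-1}\|\le n\,t^{-2(n-1)}t^{-1}\le G.$$

(b) We have $\|M'-M\|\le1/(2G)$. Apply (a) to $M$ and use the Neumann series. □

For a sign vector $s\in\{-1,1\}^n$, define the *base point* $p(s,\mu)$ as follows. Its $i$th pair $(x_i,y_i)$ is $(1,\mu^2)$ if $s_i=1$ and $(\mu^2,1)$ if $s_i=-1$. Its last component is $\mu$. Our Newton equation is

$$H(p)+H'(p)(\tilde z-p)=0,\qquad p=p(s,\mu). \tag{2.1}$$

We say that $s$ *passes the test at $t$* if the solution $\tilde z=(\tilde x,\tilde y,\tilde\mu)$ satisfies

$$s_i\tilde x_i\ge-t^{n+1}\quad\text{for all }i\in\mathcal I. \tag{2.2}$$

The searches work with the piecewise linear map

$$F(x)=F_t(x):=Mx+q+f(x),\qquad f_i(x):=\min\{tx_i,\ x_i/t\}.$$

For any $x,x'$ there is $D\in\mathcal D_t$ with $F(x)-F(x')=(M+D)(x-x')$. Lemma 2.1(a) therefore gives

$$\|(x-x')_J\|\le G\big(\|F_J(x)-F_J(x')\|+\|M\|\,\|(x-x')_{J^c}\|\big). \tag{2.3}$$

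**LEMMA 2.2.** *(a) For fixed $x_{J^c}$, the map $x_J\mapsto F_J(x)$ is a bijection. In particular, $F_t$ has a unique zero $x(t)$, and $\|x(t)\|\le G/t$.*

*(b) Equation (2.1) has the unique solution*

$$\tilde x=x(s,t):=-(M+D_s)^{-1}q,\qquad \tilde y=M\tilde x+q=-D_s\tilde x,\qquad\tilde\mu=0,$$

*where $D_s=\operatorname{diag}(t^{s_i})$. If $s$ passes the test, then $\rho(\tilde x,\tilde y)\le t$.*

*(c) If $\|F(\hat x)\|\le t^{3n+1}$ and $s_i\hat x_i\ge0$ for all $i$, then $s$ passes the test.*

*Proof.* (a) By (2.3), the map is injective and has closed range. Its range is open by invariance of domain, so it is onto. The bound follows from (2.3) with $J=\mathcal I$ and $x'=0$.

(b) The first and last blocks of (2.1) give $\tilde y=M\tilde x+q$ and $\tilde\mu=0$. Since $\Phi$ is positively homogeneous, $\Phi(p)=\Phi'(p)p$. The middle block is therefore $\Phi'(p)\tilde z=0$.

At $p$, the derivatives of $\Phi_i$ with respect to $(x_i,y_i)$ are $\frac2{1+t}(t,1)$ if $s_i=1$, and $\frac2{1+t}(1,t)$ if $s_i=-1$. Hence $\tilde y=-D_s\tilde x$, and Lemma 2.1 gives the formula.

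Suppose that (2.2) holds. If $s_i\tilde x_i\ge0$, then $|\min\{\tilde x_i,\tilde y_i\}|=t\max\{|\tilde x_i|,|\tilde y_i|\}$. Otherwise $|\tilde x_i|\le t^{n+1}$ and $|\tilde y_i|\le t^n\le t$. Thus $\rho(\tilde x,\tilde y)\le t$.

(c) Here $F(\hat x)=(M+D_s)(\hat x-\tilde x)$. So $\|\hat x-\tilde x\|\le Gt^{3n+1}=t^{n+1}$, which implies (2.2). □

**Algorithm 2.1.**

**Step 0.** Choose $\mu_0\in(0,\Lambda^{-1/2}]$, $x^0\in R^n$, $s^0\in\{-1,1\}^n$ and one of the two searches below. Set $y^0:=Mx^0+q$ and $k:=0$.

**Step 1.** Put $t_k:=\mu_k^2$, and solve (2.1) with $s=s^k$ and $\mu=\mu_k$.

**Step 2.** If (2.2) holds, *accept*: set $(x^{k+1},y^{k+1}):=(\tilde x,\tilde y)$, $s^{k+1}:=s^k$ and $\mu_{k+1}:=\mu_k^2$.

**Step 3.** Otherwise *reject*: keep $x^k,y^k,\mu_k$ unchanged, and obtain $s^{k+1}$ from one call of the search with $t=t_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

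A *phase* is a maximal run of iterations with the same value of $\mu_k$.

**Box search.** Put $R:=G/t$. For each $j$, the search keeps a partition $\mathcal P_j$ of $[-R,R]$ into closed intervals. At the start of a phase, $\mathcal P_j=\{[-R,0],[0,R]\}$.

A box $Q=Q_1\times\dots\times Q_n$ with $Q_j\in\mathcal P_j$ is *admissible* if each component $F_i$ has a zero in $Q$. Different components may vanish at different points. A box containing $x(t)$ is admissible, so one always exists.

One call finds any admissible box $Q$ and returns the sign vector of its center. It then replaces each side $Q_j$ in $\mathcal P_j$ by its two halves.

**Dissection search.** A *dissection* of $J\subseteq\mathcal I$ and its *depth* are defined recursively. The empty set has depth 0. A nonempty set $J$ is treated in one of two ways.

- It is *split* into nonempty dissected sets $J_1,J_2$ with $M_{J_1J_2}=0$. Its depth is the larger of their depths.
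- It is *cut* at an index $i\in J$. Its depth is one more than that of a dissection of $J\setminus\{i\}$.

Cutting every index always gives a dissection of $\mathcal I$, of depth $n$. Fix any dissection of $\mathcal I$, and put $E:=G/t^2$. The procedure SOLVE$(J,\eta)$ changes only $x_J$. It first sets $x_J:=0$, and returns if $J$ is empty.

- At a split, it calls SOLVE$(J_1,\eta)$ and then SOLVE$(J_2,\eta)$.
- At a cut, it bisects the interval $[-E^{n-|J|+1},E^{n-|J|+1}]$. It sets $x_i$ to the midpoint and calls SOLVE$(J\setminus\{i\},\eta t/G)$. It returns if $|F_i(x)|\le\eta$. Otherwise it repeats, on the left half if $F_i(x)>0$ and on the right half if $F_i(x)<0$.

The search runs SOLVE$(\mathcal I,t^{3n+1})$ and returns a sign vector with $s_ix_i\ge0$ for all $i$.

**REMARK.** The map $H$ is that of [22]. The differences are the choice of the point at which $H$ is linearized and the response to a rejected step. Linearizing at $p(s,\mu)$ supplies the regularization $D_s$.

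The next lemma is the main estimate. Put $\delta_t:=\max\{\delta,t^{2n+1}\}$ if $M$ is $\delta$-robust, and $\delta_t:=t^{2n+1}$ if no robustness is assumed.

**LEMMA 2.3.** *With the box search, a phase with parameter $t$ has at most $86n^2\delta_t^{-1}\log(1/t)$ iterations.*

*Proof.* Write $\bar x=x(t)$ and $\gamma=t^{7n+6}$. Call an interval of $\mathcal P_j$, with center $c_j$ and length $w_j$, *critical* if

$$w_j>\gamma\qquad\text{and}\qquad|c_j-\bar x_j|<2w_j/\delta_t.$$

We first show that the sign vector of an admissible box with no critical side passes the test. Let $Q$ be such a box, with center $c$, and put

$$A:=\{j:\ |c_j-\bar x_j|\ge2w_j/\delta_t\}.$$

For $j\notin A$ we have $w_j\le\gamma$, and therefore

$$|\xi-\bar x_j|\le3\gamma/\delta_t\qquad(\xi\in Q_j,\ j\notin A). \tag{2.4}$$

For each $i\in A$, choose $v^i\in Q$ with $F_i(v^i)=0$. Subtracting $F_i(\bar x)=0$ gives

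$$(M_{ii}+D_{ii})(v^i_i-\bar x_i)+\sum_{j\ne i}M_{ij}(v^i_j-\bar x_j)=0,\qquad D_{ii}\in[t,1/t]. \tag{2.5}$$

For $j\in A$, the inequality $|v^i_j-c_j|\le w_j/2$ yields

$$v^i_j-\bar x_j=(1+\epsilon_{ij})(c_j-\bar x_j),\qquad|\epsilon_{ij}|\le\delta_t/4.$$

Define $M'_{ij}:=M_{ij}(1+\epsilon_{ij})/(1+\epsilon_{ii})$ for $i,j\in A$, and $M'_{ij}:=M_{ij}$ elsewhere. Each of these factors differs from 1 by at most $2\delta_t/3$, so $M'$ is a $\delta_t$-perturbation of $M$. Dividing (2.5) by $1+\epsilon_{ii}$ and using (2.4), we obtain

$$(M'+D)_{AA}(c-\bar x)_A=e,\qquad \|e\|\le\frac43\|M\|\frac{3\gamma}{\delta_t}\le\frac{2\gamma}{t\delta_t}.$$

The matrix on the left has an inverse of norm at most $2G$. This follows from Lemma 2.1(a) if $\delta_t=\delta$, and from Lemma 2.1(b) otherwise. Together with (2.4), which also covers the case $A=\emptyset$, this gives

$$\|c-\bar x\|\le\frac{4G\gamma}{t\delta_t}\le\gamma t^{-4n-3}.$$

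Hence

$$\|F(c)\|\le(\|M\|+1/t)\|c-\bar x\|\le\gamma t^{-4n-5}=t^{3n+1},$$

and Lemma 2.2(c) proves the claim.

Thus every box that leads to a rejection has a critical side. That side is bisected, so it cannot be used again in the phase. It remains to count the intervals that can be critical.

Their lengths have the form $R2^{-m}>\gamma$ with $m\ge0$. Since $R/\gamma=t^{-9n-7}$, there are at most $17n\log(1/t)$ such lengths. For a fixed index $j$ and length $w$, the possible centers are spaced $w$ apart and lie within $2w/\delta_t$ of $\bar x_j$. There are at most $5/\delta_t$ of them.

Consequently, at most $85n^2\delta_t^{-1}\log(1/t)$ boxes lead to a rejection. Adding the first and the last iteration of the phase proves the bound, because $\log(1/t)\ge2$. □

**LEMMA 2.4.** *The dissection search returns a sign vector that passes the test. For a dissection of depth $d$, it uses $O\big(n^2(17n^2\log(1/t))^d\big)$ arithmetic operations and comparisons.*

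*Proof.* Taking $x'=0$ in (2.3) shows that

$$\|F_J(x)\|\le1\quad\Longrightarrow\quad\|x_J\|\le E\max\{1,\|x_{J^c}\|\}. \tag{2.6}$$

We prove by induction on $|J|$ that SOLVE$(J,\eta)$ ends with $\|F_J(x)\|\le\eta$, provided that $\eta\le1$ and $\|x_{J^c}\|\le E^{n-|J|}$. The empty set is trivial.

At a split, both calls satisfy the hypothesis, the second by (2.6). The second call does not change $F_{J_1}$, because $M_{J_1J_2}=0$.

At a cut, let $X(\xi)$ be the point with the given $x_{J^c}$, with $i$th component $\xi$, and with $F_{J\setminus\{i\}}(X(\xi))=0$. It exists and is unique by Lemma 2.2(a). Put $g(\xi):=F_i(X(\xi))$. For some $D\in\mathcal D_t$ depending on $\xi$ and $\xi'$,

$$\xi-\xi'=\big[((M+D)_{JJ})^{-1}\big]_{ii}\,\big(g(\xi)-g(\xi')\big).$$

So $g$ is strictly increasing. By (2.3), it is Lipschitz with constant at most $(\|M\|+1/t)\max\{1,G\|M\|\}\le E$. By Lemma 2.2(a) and (2.6), it has a zero in the initial interval.

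Each inner call satisfies the induction hypothesis. By (2.3), its output satisfies

$$|F_i(x)-g(x_i)|\le\|M\|\,G\cdot\eta t/G\le\eta/2.$$

If the procedure continues, $F_i(x)$ and $g(x_i)$ therefore have the same sign, and the retained half contains the zero. The procedure stops at the latest when the midpoint is within $\eta/(2E)$ of that zero. This completes the induction, and Lemma 2.2(c) gives the first assertion.

Every tolerance used is at least $t^{3n+1}(t/G)^n$. Each bisection thus tries at most

$$3+\log(E^{n+1}/\eta)\le3+(4n^2+8n+3)\log(1/t)\le17n^2\log(1/t)=:B$$

midpoints. A split adds the costs of its two parts, and a cut multiplies the cost by at most $B$. The overhead is $O(n)$ per split and per midpoint. By induction, a nonempty set $J$ of depth $d$ costs at most $c\,n(2|J|-1)B^d$, with an absolute constant $c$. □

**THEOREM 2.5.** *For every $P_0$-matrix, Algorithm 2.1 is well defined with either search, and $\mu_k\to0$. Moreover, $y^k=Mx^k+q$ for all $k$, and $\rho(x^k,y^k)\le\mu_k$ after the first accepted iteration.*

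*Proof.* Lemma 2.2(b) shows that Step 1 is well defined and preserves $y=Mx+q$. By Lemmas 2.3 and 2.4 every phase is finite, and at its end $\mu$ is squared. If $j<k$ is the latest accepted iteration, then $\rho(x^k,y^k)\le t_j=\mu_k$. □

## 3. Global Convergence

We keep the assumption of [22] on the solution set.

**ASSUMPTION 3.1.** *The solution set of (1.1) is nonempty and bounded.*

We prove boundedness directly. The proof of Lemma 3.2 in [22] uses coercivity of $H$ for fixed $\mu>0$, and this can fail. For $n=1$, $M=0$ and $q=1$, we have $\phi(x,1,\mu)\to2$ as $x\to+\infty$.

**LEMMA 3.2.** *Under Assumption 3.1, $x(t)$ is bounded as $t\downarrow0$.*

*Proof.* Let $u^\pm$ be the positive and negative parts of $u\in R^n$, and put

$$N_t(u):=M(u^+-tu^-)+q-(u^--tu^+).$$

For $t>0$ we have $N_t(u)=F_t(u^+-tu^-)$, so $N_t$ is injective. The zeros of $N_0$ are the vectors $x-y$ with $(x,y)$ a solution of (1.1).

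Choose an open ball $\Omega$ containing all these zeros, and let $u^*$ be one of them. Put $2\alpha:=\min_{\partial\Omega}\|N_0\|>0$ and $V:=\{v:\|v\|<\alpha\}$. For small $t$, we have $\|N_t-N_0\|<\alpha$ on $\overline\Omega$. Then $N_t(u^*)\in V$, and $N_t(\partial\Omega)$ misses $V$.

The set $V\cap N_t(\Omega)=V\cap N_t(\overline\Omega)$ is thus nonempty. It is open by invariance of domain, and closed in $V$ by compactness. Hence it equals $V$. So $N_t$ has a zero $u\in\Omega$, and $x(t)=u^+-tu^-$ is bounded. □

**LEMMA 3.3.** *There is $t_*>0$ with the following property. If $s$ passes the test at some $t<t_*$, then for every $t'\in(0,t]$ we have $s_ix_i(s,t')\ge0$ for all $i$, and $x(s,t')=x(t')$. If the entries of $M$ and $q$ are integers of absolute value at most $U\ge1$, one can take $t_*=\frac12(3nU)^{-n}$.*

*Proof.* In the system $(M+D_s)x=-q$, multiply the rows with $s_i=-1$ by $t$. Cramer's rule gives

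$$x_i(s,t)=P_{s,i}(t)/\Delta_s(t),$$

where both polynomials have degree at most $n$ and $\Delta_s(t)>0$.

There are finitely many pairs $(s,i)$. Hence there is $t_*>0$ such that, on $(0,t_*)$, each $x_i(s,t)$ either vanishes identically or has constant sign and absolute value greater than $t^{n+1}$. On this interval, (2.2) forces $s_ix_i(s,t')\ge0$ for all $i$ and $t'$. Then $F_{t'}(x(s,t'))=0$, as required.

For integer data, the coefficients of each polynomial are integers whose absolute values sum to at most $C_0=(3nU)^n$. If $t<1/(2C_0)$, a nonzero $P_{s,i}$ has the sign of its lowest coefficient, and $|P_{s,i}(t)|\ge t^n/2$. Since $\Delta_s(t)\le C_0$, the quotient exceeds $t^{n+1}$ in absolute value. □

**THEOREM 3.4.** *Under Assumption 3.1, the sequence $\{(x^k,y^k)\}$ converges to a solution $(x^*,y^*)$ of (1.1). After the first accepted iteration with $t_k<t_*$, every iteration is accepted and $s^k$ is a constant vector $s^*$.*

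*Proof.* Such an iteration exists by Theorem 2.5. Lemma 3.3 shows that its sign vector $s^*$ passes all later tests, and that $x^{k+1}=x(s^*,t_k)=x(t_k)$ from then on.

The rational function $x(s^*,t)$ is bounded near zero by Lemma 3.2, so it has a limit $x^*$. Put $y^*=Mx^*+q$. If $s_i^*=1$, then $x_i^{k+1}\ge0$ and $y_i^{k+1}=-t_kx_i^{k+1}\to0$. If $s_i^*=-1$, then $y_i^{k+1}\ge0$ and $x_i^{k+1}=-t_ky_i^{k+1}\to0$. Hence $(x^*,y^*)$ solves (1.1). □

## 4. Global Linear and Local Quadratic Convergence

The following is our counterpart of Theorem 4.1 in [22].

**THEOREM 4.1.** *Let $M$ be a $P_0$-matrix, let Assumption 3.1 hold, and let $z^k=(x^k,y^k,\mu_k)$ be generated by Algorithm 2.1. Then:*

*(i) the whole sequence converges to a zero $z^*=(x^*,y^*,0)$ of $H$, and all sufficiently late iterations take the full Newton step with no search;*

*(ii) the sequences $\{\mu_k\}$, $\{(x^k,y^k)\}$ and $\{z^k\}$ converge Q-quadratically;*

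*(iii) if $M$ is $\delta$-robust and the box search is used, then*

$$\mu_k\le2^{-\delta k/(344n^2)}\qquad\text{for all }k\ge0,$$

*and the same bound holds for $\rho(x^k,y^k)$ after the first accepted iteration.*

*Proof.* Part (i) is Theorem 3.4.

For (ii), we have $\mu_{k+1}=\mu_k^2$ and $t_{k+1}=t_k^2$ for all large $k$. The function

$$W(t):=\big(x(s^*,t),\ Mx(s^*,t)+q\big)-(x^*,y^*)$$

is rational and vanishes at zero. If it vanishes identically, the pairs $(x^k,y^k)$ reach the solution in finitely many steps. Otherwise $W(t)=t^m(a+O(t))$ with $m\ge1$ and $a\ne0$, so

$$\frac{\|W(t_{k+1})\|}{\|W(t_k)\|^2}\to\frac1{\|a\|}.$$

In both cases $\|W(t_k)\|=O(t_k)=O(\mu_{k+1})$. Thus $\|z^k-z^*\|$ lies between two positive multiples of $\mu_k$ for large $k$. This proves (ii).

For (iii), iterations $0,\dots,k$ belong to phases with parameters $t_k,t_k^{1/2},t_k^{1/4},\dots$ By Lemma 2.3 and $\delta_t\ge\delta$,

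$$k+1\le86n^2\delta^{-1}\Big(1+\frac12+\frac14+\cdots\Big)\log\frac1{t_k}=344n^2\delta^{-1}\log\frac1{\mu_k}. \tag{4.1}$$

The bound on the residual follows from Theorem 2.5. □

We now count all the work, including the searches. Put $S_i:=\{i\}\cup\{j:M_{ij}\ne0\}$. A *row decomposition of width $\omega$* is a tree with at most $n$ nodes, each carrying a set of at most $\omega+1$ indices, such that:

- every $S_i$ is contained in the set of some node;
- the nodes containing any given index form a connected subtree.

For bandwidth $b$, the windows of $2b+1$ consecutive indices, arranged in a path, give width at most $2b$.

Dissections of small depth are also easy to find. Suppose that $M$ has upper or lower bandwidth $b\ge1$. In an interval of more than $b$ indices, cut $b$ consecutive indices in the middle. The remainder splits into at most two intervals, each of at most half the original size. Smaller intervals are cut completely. This gives

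$$d\le b(1+\log n). \tag{4.2}$$

Balanced separators similarly give $d=O((\tau+1)\log(2n))$ when the graph of $M$ has treewidth $\tau$ [2].

**THEOREM 4.2.** *Let $M$ be a $P_0$-matrix, let $\varepsilon\in(0,1)$, and put $\ell:=\log(\Lambda/\varepsilon)$. Let $\mu_0$ be the largest power of $1/2$ allowed in Step 0. Algorithm 2.1 completes a phase with $t\le\varepsilon$, and so reaches $\rho(x^k,y^k)\le\varepsilon$, within the following bounds.*

*(a) If $M$ is $\delta$-robust and a row decomposition of width $\omega$ is given, the box search needs at most $344n^2\ell/\delta$ iterations and $(n\ell/\delta)^{O(\omega+1)}$ operations in total.*

*(b) If a dissection of depth $d$ is given, the dissection search needs $O(n^2(34n^2\ell)^d)$ operations in total. No robustness is required.*

*Proof.* The first phase with $t\le\varepsilon$ has $t\ge\min\{t_0,\varepsilon^2\}$, and $t_0>1/(4\Lambda)$. Hence $\log(1/t)\le2\ell$ in this phase and in all earlier ones.

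(a) By (4.1), the number of iterations is at most $K:=344n^2\ell/\delta$. Each call adds one interval to each partition, so every partition has at most $K+2$ intervals.

The function $F_i$ is a constant plus a sum of continuous monotone functions of the single variables $x_j$, $j\in S_i$. Its range over a box is therefore an interval that can be computed from the endpoints in $O(\omega+1)$ operations. In particular, the admissibility condition for row $i$ involves only the sides $Q_j$ with $j\in S_i$.

Assign each row to a node containing $S_i$, and root the tree. Working upward, list at each node the choices of its sides that satisfy its rows and agree with some listed choice at each child. A downward pass then produces an admissible box. One call costs $O(n(\omega+1)(K+2)^{\omega+1})$ operations, and one Newton system costs $O(n^3)$. Multiplying by $K$ proves (a).

(b) There are $O(\log\ell)$ phases, each with at most two Newton systems and one search. Since $\log(1/t)$ doubles between phases and $d\ge1$, the costs in Lemma 2.4 form a geometric sum. This sum also dominates the cost of the Newton systems. □

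**COROLLARY 4.3.** *Let the $P_0$-LCP satisfy Assumption 3.1 and have integer entries of absolute value at most $U\ge1$. Put $L:=1+n+\log U$, and let $b\ge1$. An exact solution can be computed*

*(a) in $(L/\delta)^{O(b)}$ bit operations, if $M$ is $\delta$-robust and has bandwidth $b$;*

*(b) in $L^{O(b\log(2n))}$ bit operations, if $M$ has upper or lower bandwidth $b$.*

*Proof.* Apply Theorem 4.2 with $\varepsilon=\frac14(3nU)^{-n}<t_*$. Then $\ell=O(L^2)$. Use $\omega\le2b$ in case (a), and (4.2) in case (b).

By Theorem 3.4, the last accepted sign vector is $s^*$, and

$$x_i^*=\lim_{t\downarrow0}P_{s^*,i}(t)/\Delta_{s^*}(t).$$

These polynomials can be found by interpolation in polynomial time, and their lowest coefficients give the limit.

Every parameter $t$ is a power of $1/2$. Interval endpoints arise by bisection from powers of 2. Their bit lengths are therefore polynomial in $L/\delta$ in case (a), and in $L$ in case (b). The Newton systems have rational entries of polynomial length and are solved by exact elimination. The operation counts thus give the stated bit bounds. □

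## 5. Examples

We report no numerical experiments. The examples below compare the scope of the theorems with that of earlier results.

**EXAMPLE 1.** Suppose that $M_{ii}\ge0$ for all $i$, and that

$$(-1)^{m-1}M_{i_1i_2}M_{i_2i_3}\cdots M_{i_mi_1}\ge0$$

for all distinct indices $i_1,\dots,i_m$ with $m\ge2$. Every term in the expansion of a principal minor is then nonnegative. A 1-perturbation preserves these inequalities, so $M$ is 1-robust, whatever the magnitudes of its entries.

For these matrices the rate in Theorem 4.1(iii) depends on $n$ alone. They include the triangular matrices with nonnegative diagonal and the Ahn matrix tested in [22].

**EXAMPLE 2.** Let

$$M=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\end{pmatrix}.$$

The solutions have $x=(\xi,0)$ with $0\le\xi\le1$. None is isolated, so the nonsingularity hypothesis of [14, 22] fails at all of them. By Example 1, all three parts of Theorem 4.1 apply with $\delta=1$.

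**EXAMPLE 3.** Let $n=2m+1$ with $m\ge2$. Place a directed triangle on each set $\{2r-1,2r,2r+1\}$, $r=1,\dots,m$, with alternating orientations. Let $M$ have unit diagonal, the integer entry $a\ge3$ on each arc, and zeros elsewhere.

The triangles are the only cycles of length at least two. So $M$ is a 1-robust $P$-matrix of bandwidth 2, and it is not in Hessenberg form. Corollary 4.3(a) applies for every integer $q$, and its bound is polynomial in $n$ and the logarithm of the largest entry.

Now scale the rows by any $\lambda_i>0$. Some arc $(i,j)$ of the first triangle has $\lambda_i\ge\lambda_j$. Let $x$ have $x_i=1$, $x_j=-2/a$ and all other entries zero. The only nonzero products $\lambda_hx_h(Mx)_h$ are $-\lambda_i$ and $4\lambda_j/a^2$.

By definition of the handicap $\kappa$, the positive product multiplied by $1+4\kappa$ must offset the negative one. Hence $1+4\kappa\ge a^2/4$ for every row scaling. The bounds in [8, 16, 17] are therefore exponential in the bit length of $a$.

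**EXAMPLE 4.** A singular $P_0$-matrix need not be robust. For instance, $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ is not $\delta$-robust for any $\delta>0$. Theorem 4.1(i)–(ii) and Corollary 4.3(b) still cover such matrices under Assumption 3.1, but Theorem 4.1(iii) does not.

## 6. Conclusions

We have given a smoothing Newton method that converges quadratically on every $P_0$-LCP with a nonempty bounded solution set. For $\delta$-robust matrices it has an explicit global linear rate that depends only on $n$ and $\delta$. For integer data and fixed bandwidth, it yields an exact solution in time polynomial in the input size and $1/\delta$. Without robustness, one fixed half-bandwidth gives a quasi-polynomial bound.

These results answer the question of Gärtner and Sprecher [11] only in part. We have not proved a polynomial bound for all banded $P$-matrices, and our searches give no polynomial bound for dense matrices.
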